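\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{keywords}{\noindent{\bf Key words: }}{}
\newcommand{\bK}{\mathbf K}
\newcommand{\bN}{\mathbf N}
\newcommand{\bA}{\mathbb A}
\newcommand{\bJ}{\mathbb J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Polynomial Upper and Lower Bounds for Policy Iteration in Stochastic Linear Quadratic Problems with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
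This paper bounds the number of steps taken by exact policy iteration on infinite-horizon stochastic linear quadratic problems with regime switching and positive definite weights. Suppose there are $n$ states and $\bK$ regimes, and the initial stabilizer costs at most $\rho\ge2$ times the optimum. We prove that $48n^2\bK\ln\rho+2\log_2\log_2(1/\varepsilon)$ steps give relative accuracy $\varepsilon\le1/4$. No other data of the problem enter the bound. We then show that a polynomial dependence on the size cannot be avoided. For every large power of two $\bN$, we construct a problem with at most $\bN^5$ states, controls and regimes, and with condition numbers $\exp(O(\ln^4\bN))$. On this problem, $\bN$ steps from a specified stabilizer remove at most a fraction $1/\bN$ of the cost of one initial state, and leave that cost at least $\bN$ times the optimum. The construction uses control-dependent noise and a reducible chain. Both bounds apply to Q-learning algorithms whenever these reproduce the exact iterates.
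\end{abstract}

\begin{keywords}
Policy iteration, Q-learning, LQ problems with regime switching, Coupled Riccati equations, Iteration complexity.
\end{keywords}

\section{Introduction}

Regime switching models describe systems whose coefficients jump according to a Markov chain. They are used for plants subject to failures and for markets that move between different conditions \cite{ZhouYin}. When the dynamics are linear and the cost is quadratic (LQ), the optimal feedback is determined by coupled algebraic Riccati equations \cite{LZA}.

A standard way to solve such equations is policy iteration, which alternates between evaluating a stabilizing gain and replacing it by the greedy gain. Kleinman \cite{Kleinman} proved its convergence for deterministic systems, and Damm and Hinrichsen \cite{DH} treated state- and control-dependent noise. The same iteration underlies many learning methods. In particular, Zhang, Li, Li and Xu \cite{ZLLX} proposed on-policy and off-policy Q-learning algorithms for problems with regime switching. They identified these algorithms, under exact evaluation and rank conditions, with a Lyapunov Iteration Scheme, and proved that the scheme preserves stability and converges. Their analysis gives no bound on the number of steps. This number matters, because every on-policy step calls for new experiments.

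Near the solution, convergence is quadratic \cite{DH}. Far from it, global linear rates are available for discrete-time systems, through the interpretation of policy iteration as a Gauss--Newton method. See Fazel et al.\ \cite{Fazel} for the deterministic case, Gravell et al.\ \cite{Gravell} for multiplicative noise, and Jansch-Porto et al.\ \cite{JHD} for Markov jumps. The resulting step counts are proportional to a ratio of state covariances, which may be exponentially large in the number of digits of the data. For finite Markov decision processes, this kind of dependence reflects a real obstacle. Policy iteration is strongly polynomial for a fixed discount factor \cite{Ye}, but it is not polynomial in general \cite{Fearnley,ZhongYe}. In contrast, Newton's method is polynomial for the equations of branching processes \cite{ESY}. We know of no published result that decides which behavior occurs for LQ problems with regime switching.

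This paper shows that the number of steps is polynomial, and that it need not be polylogarithmic. The contributions are the following.
\begin{enumerate}[label=(\arabic*)]
\item For positive definite weights and any initial stabilizer, $O(n^2\bK\log\rho+\log\log(1/\varepsilon))$ exact steps suffice (Theorem \ref{thm:upper}). The scheme is used without damping or line search. The bound is logarithmic in the initial cost ratio $\rho$. It does not otherwise involve the coefficients, the switching rates, the stability margin or the number of controls.
\item There are problems with $n,\bK\le\bN^5$ and condition numbers $\exp(O(\ln^4\bN))$ on which the cost of one initial state stalls for $\bN$ steps (Theorem \ref{thm:lower}). Hence no general bound can be polylogarithmic in the size and the conditioning. These problems have control-dependent noise and a reducible chain.
\end{enumerate}

The upper bound is proved with parallel sums of matrices \cite{AD}. The idea of averaging a one-parameter family of such functions and then extrapolating in the parameter comes from the proof of the matrix Carleson embedding theorem by Culiuc and Treil \cite{CT}. The lower bound starts from the frequency-domain form of Newton's method, due to Wilson \cite{Wilson}.

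The paper proceeds as follows. Section \ref{sec:form} states the problem and recalls the scheme. Section \ref{sec:main} proves the two bounds. Section \ref{sec:ex} gives an example that can be solved in closed form, and Section \ref{sec:con} concludes.

\section{Notation and Formulation}\label{sec:form}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $M^*$ for the conjugate transpose, and $\iota=\sqrt{-1}$. For a Hermitian matrix $M$, put $M[w]=w^*Mw$. An inequality between two families of matrices indexed by the regimes is meant in the semidefinite order, in every regime.

Let $\alpha$ be a time-homogeneous Markov chain on $\mathcal M=\{1,\dots,\bK\}$ with generator $(\pi_{kj})$, and let $W$ be an independent scalar Brownian motion. The state $X\in\mathbb R^n$ and the adapted control $u\in\mathbb R^r$ satisfy
\begin{equation}\label{sys}
dX=(A_{\alpha_t}X+B_{\alpha_t}u)\,dt+(C_{\alpha_t}X+D_{\alpha_t}u)\,dW,\qquad X(0)=x,\quad\alpha_0=k.
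\end{equation}
The cost is
\begin{equation}\label{cost}
\mathbb E\int_0^\infty\ell_{\alpha_t}(X,u)\,dt,\qquad \ell_k(x,u)=N_k[x]+2u^\top S_kx+R_k[u].
\end{equation}

\begin{definition}
A family of gains $K=(K_k)$ is a stabilizer if $\mathbb E|X(t)|^2\to0$ under $u=K_{\alpha_t}X$, for all $x$ and $k$.
\end{definition}

\begin{assumption}\label{ass}
Every form $\ell_k$ is positive definite, and a stabilizer exists.
\end{assumption}

\noindent{\bf Problem (LQ-RS).} Minimize \eqref{cost} over the square integrable adapted controls for which $\mathbb E|X(t)|^2\to0$.
\medskip

For a family $Y=(Y_k)$ of symmetric matrices, define
\[
\cG_k(Y)(x,u)=2x^\top Y_k(A_kx+B_ku)+Y_k[C_kx+D_ku]+\sum_j\pi_{kj}Y_j[x].
\]
Under the feedback of any stabilizer, It\^o's formula gives
\begin{equation}\label{ito}
Y_k[x]=-\mathbb E\int_0^\infty\cG_{\alpha_t}(Y)(X,u)\,dt.
\end{equation}

Policy iteration, called the {\bf Lyapunov Iteration Scheme} in \cite{ZLLX}, starts from a stabilizer $K^{(0)}$ and repeats two operations for $i=0,1,\dots$.
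\begin{enumerate}[label=(\arabic*)]
\item {\bf Evaluation.} Find $P^{(i+1)}$ such that $\ell_k+\cG_k(P^{(i+1)})$ vanishes at $(x,K_k^{(i)}x)$ for all $x$ and $k$. By \eqref{ito}, $P_k^{(i+1)}[x]$ is the cost of $K^{(i)}$.
\item {\bf Improvement.} Let $K_k^{(i+1)}x$ minimize $\ell_k(x,u)+\cG_k(P^{(i+1)})(x,u)$ over $u$. Explicitly,
\[
K_k^{(i+1)}=-(R_k+D_k^\top P_k^{(i+1)}D_k)^{-1}(B_k^\top P_k^{(i+1)}+D_k^\top P_k^{(i+1)}C_k+S_k).
\]
\end{enumerate}

We use the stability and convergence results of \cite{ZLLX} in the following form.

\begin{lemma}\label{lem:known}
Under Assumption \ref{ass}, every $K^{(i)}$ is a stabilizer, and $P^{(i)}$ decreases to a limit $P^\star>0$. The optimal cost is $P_k^\star[x]$, and it is attained by a stabilizer $K^\star$.
\end{lemma}

Applying \eqref{ito} to $K^\star$ gives a comparison principle.

\begin{lemma}\label{lem:comp}
If $\ell_k+\cG_k(Y)\ge0$ for every $k$, then $Y\le P^\star$.
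\end{lemma}

\section{Policy Iteration for Problem (LQ-RS)}\label{sec:main}

We prove the upper bound first. The lower bound takes two subsections: one constructs a slow sequence of transfer functions, and the other realizes it by a system of the form \eqref{sys}.

\subsection{Upper Bound for the Lyapunov Iteration Scheme}

The key fact is that a step which is small relative to the current cost must remove most of the remaining error.

\begin{lemma}\label{lem:step}
Let Assumption \ref{ass} hold, and let $i\ge1$. Put $P=P^{(i)}$ and $\Delta=P^{(i)}-P^{(i+1)}$. Let $\delta_{k,1},\dots,\delta_{k,n}\in[0,1)$ be the eigenvalues of $P_k^{-1}\Delta_k$, and put $\tau=\max_k\sum_a\sqrt{\delta_{k,a}}$. If $\tau\le1/6$, then
\[
P^{(i+1)}-P^\star\le\min\{\tfrac12,4\tau\}\,(P^{(i)}-P^\star).
\]
\end{lemma}

\begin{proof}
Write $K=K^{(i)}$ and $\widehat R_k=R_k+D_k^\top P_kD_k$. Completing the square gives
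\begin{equation}\label{square}
\ell_k(x,u)+\cG_k(P)(x,u)=\widehat R_k[u-K_kx]-E_k[x].
\end{equation}
Here $E_k\ge0$, because the left side vanishes at $u=K_k^{(i-1)}x$. Together with the evaluation equation for $K$, this yields
\begin{equation}\label{two}
\cG_k(\Delta)(x,K_kx)=-E_k[x],\qquad \cG_k(P)(x,u)\le\widehat R_k[u-K_kx].
\end{equation}

For $s>0$, define the parallel sum $Y^s$ by
\[
Y^s_k[x]=\min_{x_1+x_2=x}\big(\Delta_k[x_1]+sP_k[x_2]\big).
\]
Then $Y^s\le\Delta$. Fix $k$ and $x$. The minimizer is $x_1(s)=s(sI+P_k^{-1}\Delta_k)^{-1}x$, and it satisfies $Y_k^sx=\Delta_kx_1=sP_kx_2$. For every splitting $u=u_1+u_2$, we have
\[
\cG_k(Y^s)(x,u)\le\cG_k(\Delta)(x_1,u_1)+s\,\cG_k(P)(x_2,u_2).
\]
Indeed, the drift terms agree, and so do the terms containing $\pi_{kk}$. The diffusion term and the terms with $\pi_{kj}\ge0$ satisfy the inequality by the definition of the minimum. Taking $u_1=K_kx_1$ and using \eqref{two}, we get
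\begin{equation}\label{par}
\cG_k(Y^s)(x,u)\le-E_k[x_1(s)]+s\widehat R_k[u-K_kx].
\end{equation}

Let $\lambda(ds)=ds/(\pi\sqrt{s(1-s)})$ be the arcsine law on $(0,1)$, whose mean is $1/2$. Its logarithmic potential \cite{ST} satisfies $\int\ln|s-z|\,d\lambda\ge-\ln4$ for all $z\in\mathbb C$. Moreover, for $\delta\ge0$,
\[
\int\ln(s+\delta)\,d\lambda=2\ln\frac{\sqrt\delta+\sqrt{1+\delta}}2\le-\ln4+2\sqrt\delta.
\]
Suppose $E_k[x]>0$. The function $\varphi(s)=x^\top E_kx_1(s)$ is a polynomial of degree $n$ with leading coefficient $E_k[x]$, divided by $\prod_a(s+\delta_{k,a})$. Hence $\int\ln|\varphi|\,d\lambda\ge\ln E_k[x]-2\tau$. By Jensen's inequality and $\varphi(s)^2\le E_k[x]E_k[x_1(s)]$,
\begin{equation}\label{extrap}
E_k[x]\le e^{4\tau}\int E_k[x_1(s)]\,d\lambda.
\end{equation}
This is also true when $E_k[x]=0$.

Put $Y=e^{4\tau}\int Y^s\,d\lambda$. Since $e^{4\tau}\le e^{2/3}<2$, the relations \eqref{square}, \eqref{par} and \eqref{extrap} give $\ell_k+\cG_k(P-Y)\ge0$. By Lemma \ref{lem:comp}, $P-P^\star\le Y\le e^{4\tau}\Delta$. Therefore $P^{(i+1)}-P^\star\le(1-e^{-4\tau})(P-P^\star)$, which proves the lemma.
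\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, and let $K^{(0)}$ be a stabilizer with $P^{(1)}\le\rho P^\star$, where $\rho\ge2$. For $0<\varepsilon\le1/4$, we have $P^{(i+1)}\le(1+\varepsilon)P^\star$ whenever
\[
i\ge48\,n^2\bK\ln\rho+2\log_2\log_2(1/\varepsilon).
\]
\end{theorem}

\begin{proof}
If $\tau>1/6$ at some step, then $\sum_a\delta_{k,a}>1/(36n)$ in some regime $k$. At that step, $\sum_k\ln\det P_k^{(i)}$ falls by more than $1/(36n)$. This sum never increases, and its total decrease is at most $n\bK\ln\rho$. So there are at most $36n^2\bK\ln\rho$ such steps.

Let $\eta_i$ be the least number with $P^{(i)}\le(1+\eta_i)P^\star$. By Lemma \ref{lem:step}, each of the other steps halves $\eta_i$. Thus $16n^2\eta_i\le1/4$ after at most
\[
36n^2\bK\ln\rho+\log_2(64n^2\rho)+1\le48n^2\bK\ln\rho
\]
steps. From then on $\tau\le n\sqrt{\eta_i}\le1/8$, and the lemma gives $16n^2\eta_{i+1}\le(16n^2\eta_i)^{3/2}$. At most $2\log_2\log_2(1/\varepsilon)$ further steps bring $\eta_i$ below $\varepsilon$.
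\end{proof}

\subsection{A Slow Orbit in the Frequency Domain}\label{sec:orbit}

Consider for a moment a system with one regime and no noise. Let $\Phi_i(s)$ be the return difference of the $i$th gain, $H_i(s)$ the frequency-domain form of the running cost used at step $i$, and $W_i$ its control weight. On the imaginary axis, a policy iteration step satisfies
\begin{equation}\label{wilson}
H_i=\Phi_i^*W_i\Phi_{i+1}+\Phi_{i+1}^*W_i\Phi_i-\Phi_i^*W_i\Phi_i.
\end{equation}
We read this relation backwards: we choose the $\Phi_i$, and define $H_i$ by \eqref{wilson}. The aim is to make the iteration stall while $H_i$ decreases by a moderate total factor. In Subsection \ref{sec:lower}, other regimes will supply this decrease.

The mechanism is already visible for scalars. If $\Phi_{i+1}=\omega\Phi_i$, then $H_i=(2\re\omega-1)W_i|\Phi_i|^2$. Near $\omega=e^{\iota\pi/3}$, the gain keeps moving and the cost hardly improves. However, $\omega=1$ at infinite frequency, and at intermediate frequencies $H_i$ decays geometrically in $i$. We limit the total decay by passing the error to unused control channels, on $d$ nested time scales.

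Throughout, $d$ is a large integer and $\bN=2^d$. The constants in $O(\cdot)$ are absolute, and $o(1)$ is uniform as $d\to\infty$. Matrices may be complex. Put
\begin{gather*}
L_l=d^22^l,\qquad\theta_l=\frac\pi{2L_l},\qquad\sigma_l=\tan\theta_l,\qquad m_l=d\theta_l,\\
\beta_l=(1+2^{-d})\prod_{j<l}\cos\theta_j,\qquad\mu=8^{-d}.
\end{gather*}
For small $m>0$, let $\omega_l(m)$ be the point $\omega$ of the upper half-plane with
\[
2\re\omega-1=1-|\omega|^2/\beta_l^2=m.
\]
It is a Lipschitz function of $m$ and $\beta_l$. Write $\omega_l=\omega_l(m_l)$, and note that $|\omega_l|<1$.

\paragraph{Spaces and lifts.}
Let $\bA_0=(\mathbb C^2)^{\otimes d}$, with the factors numbered $0,\dots,d-1$. Let $\bA_l$ be the subspace in which the first $l$ factors equal $(1,0)^\top$. The line $\bA_d$ is spanned by a unit vector $v$. Splitting factor $j$ gives $\bA_j=\bA_{j+1}\oplus\bJ_j$, and we identify $\bJ_j$ with $\bA_{j+1}$ in block matrices.

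On $\bA_l$, let $U_l$ be the tensor product of the plane rotations through $\theta_l,\dots,\theta_{d-1}$. Then $\|U_l-I\|\le2\theta_l$. Let $\Pi_i$ be the orthogonal projection of $\bA_0$ that deletes the $\bJ_j$ component for every $j<d$ such that $L_j$ divides $i+1$. Since $L_j$ divides $L_{j+1}$, this amounts to projecting each such factor $j$ onto its first axis.

An operator $X$ on $\bA_{j+1}$ is lifted to $\bA_j$ by
\[
\cL_j(X)=\begin{bmatrix}X&-\sigma_j(I-X)\\ \sigma_jX&\omega_jI\end{bmatrix}.
\]
If $\|X\|\le2$, multiplication by the inverse rotation gives
\begin{equation}\label{tri}
\beta_j^{-1}U_j^{-1}\cL_j(X)=\begin{bmatrix}\beta_{j+1}^{-1}U_{j+1}^{-1}X&O(\theta_j)\\0&\beta_j^{-1}\omega_jU_{j+1}^{-1}+O(\theta_j^2)\end{bmatrix}.
\end{equation}
Also, with $M=X+X^*-I$,
\begin{equation}\label{herm}
\cL_j(X)+\cL_j(X)^*-I=\begin{bmatrix}M&\sigma_jM\\ \sigma_jM&m_jI\end{bmatrix}.
\end{equation}

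A \emph{core of level $l$} is a sequence $(X_i)_{i\ge0}$ of operators on $\bA_l$. It defines operators on $\bA_0$ by
\[
T_i=\cL_0\circ\dots\circ\cL_{l-1}(X_i),\qquad M_i=T_i+T_i^*-I,\qquad G_i=\beta_0^{-1}U_0^{-1}T_i.
\]
Our cores have norm at most $1+o(1)$. Since $\sum_j\sigma_j=o(1)$, all their partial lifts have norm at most $2$.

\paragraph{A chain of links.}
A \emph{link} is a core that depends polynomially on a parameter $\zeta$ in the circle $\mathbb T=\{|\zeta-\frac12|=\frac12\}$. It begins at $\zeta=0$ and ends at $\zeta=1$. The \emph{scalar link} from $\omega'$ to $\omega''$ is $X_i=\omega I$ with $\omega=(1-\zeta)\omega'+\zeta\omega''$. The \emph{turning link} of level $l<d$ is
\begin{equation}\label{turn}
X_i=(1-\zeta)\omega_lI+\zeta\cL_l(\omega_lI)+\zeta(1-\zeta)\sigma_ls_iI,\qquad s_i=\frac{i\bmod L_l}{L_l-1}.
\end{equation}
We use the following links, in order.
\begin{enumerate}[label=(\alph*)]
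\item At level $0$, take the scalar link from $1$ to $3/4$. Then take $d^2$ equal scalar links along the segment from $3/4$ to $\omega_0$.
\item For $l=0,\dots,d-1$, take the turning link of level $l$. Follow it by scalar links of level $l+1$ that start at $\omega_l$ and pass through points $\omega_{l+1}(m)$. Here $m$ decreases from $m_l$, by a factor at most $2^{1/d}$ at a time and in as few steps as possible. It stops at $m_{l+1}$ if $l+1<d$, and at $(1+c_0/d)\mu$ if $l+1=d$.
\item At level $d$, take a horizontal scalar link to a point $\omega_\star$ with $2\re\omega_\star-1=\mu$.
\end{enumerate}
There are $O(d^2)$ links. Each ends with the operators $T_i$ with which the next begins, and the first begins with $T_i=I$.

On a scalar link of level $l\ge1$, put $m=2\re\omega-1$. Each value $\omega$ is within $O(m'/d)$ of some $\omega_l(m')$. Therefore, if the constant $c_0$ is large enough,
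\begin{equation}\label{reg}
\mu\le m\le3m_l,\qquad1-|\omega|^2/\beta_l^2=(1+o(1))m.
\end{equation}
For link (c), the inequality $m\ge\mu$ holds because $\omega_\star$ is the leftmost point of its circle. On a turning link, put $m=m_l$. Finally, define
\[
q=\frac{|1-\bar\omega_\star|^2}{\beta_d^2}=\frac{|\omega_\star|^2-\mu}{\beta_d^2}=1-(2+o(1))\mu.
\]

\begin{lemma}\label{lem:links}
Fix a link, $\zeta\in\mathbb T$ and $0\le h\le\bN$, and replace $M_h$ by $\mu I$. Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\frac\mu2I\le M_i\le2I$ for $i\le h$.
\item Let $i<h$, $w_i\in\bA_0$ and $w_{a+1}=\Pi_aG_aw_a$ for $a\ge i$. Then $M_{i+1}[w_{i+1}]\le M_i[w_i]$, and
\[
qM_i[w_i]-M_{i+1}[w_{i+1}]+(1-q)M_h[w_h]\ge\tfrac14\mu^2|w_i|^2.
\]
\item $\|G_a^{-1}\Pi_aG_{a+1}^{-1}\cdots\Pi_{b-1}G_b^{-1}\|\le e^{O(d^2)}$ for $0\le a\le b<\bN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first the links (a). The segment $[3/4,\omega_0]$ lies in the convex set $\{\re\omega>\frac12,\ |\omega|<1\}$, at distance at least $c/d$ from its boundary for an absolute $c>0$. So on these links $T_i=\omega I$ with $|\omega|\le1$ and $2\re\omega-1\ge c/d$. Hence $M_{i+1}[w_{i+1}]\le\beta_0^{-2}M_i[w_i]$. Since $q-\beta_0^{-2}\ge2^{-d}$, parts (i) and (ii) follow. Between two consecutive projections of factor $0$, that factor is rotated through $\pi/2$. The products in (iii) therefore vanish when $b-a\ge2L_0$, and shorter ones have norm $e^{O(d^2)}$.

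Now take any other link, and let $l$ be its level.

\emph{Step 1: the core.} Put $M_i^c=X_i+X_i^*-I$ and $G_i^c=\beta_l^{-1}U_l^{-1}X_i$. We claim that $\|M_i^c-mI\|=o(m)$, that $M_i^c\ge\mu I$, and that
\begin{equation}\label{coredrop}
M_i^c[w]-M_{i+1}^c[\Pi_iG_i^cw]\ge(1-o(1))m^2|w|^2,\qquad w\in\bA_l.
\end{equation}
For scalar links, this follows from \eqref{reg}.

For a turning link, put $\chi=\im\zeta$. On $\mathbb T$ we have $\re(\zeta(1-\zeta))=2\chi^2$. Thus the diagonal blocks of $M_i^c$ equal $(m+4\sigma_ls_i\chi^2)I$, and its lower left block is $\sigma_l(2\iota\chi\omega_l+\bar\zeta m)I$. This gives the first two claims. Also $G_i^c=\beta_l^{-1}\omega_lI+O(\theta_l)$, where $\theta_l=m/d$.

If $L_l$ does not divide $i+1$, then $\Pi_i=I$ on $\bA_l$ and $M_{i+1}^c-M_i^c=O(\theta_l^2)$. The left side of \eqref{coredrop} is then $mM_i^c[w]+o(m^2)|w|^2$.

Otherwise $s_i=1$ and $s_{i+1}=0$. Write $w=(w',y)\in\bA_{l+1}\oplus\bJ_l$. Using $4|\chi||w'||y|\le4\chi^2|w'|^2+|y|^2$, we obtain
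\begin{align*}
M_i^c[w]&\ge m|w'|^2+(m-\sigma_l)|y|^2-o(m^2)|w|^2,\\
M_{i+1}^c[\Pi_iG_i^cw]&\le m(1-m)|w'|^2+o(m^2)|w|^2.
\end{align*}
Subtracting proves \eqref{coredrop}.

\emph{Step 2: the lifts.} Decompose $w\in\bA_0$ into $w^c\in\bA_l$ and $y_j\in\bJ_j$ for $j<l$. Define
\[
\cN^2=m^2|w^c|^2+\sum_{j<l}m_j^2|y_j|^2,\qquad M_i^\circ[w]=M_i^c[w^c]+\sum_{j<l}m_j|y_j|^2.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\sum_{j<l}\theta_j|y_j|\le d^{-1/2}\cN.
\end{equation}

Let $M^{(j)}$ be the matrix \eqref{herm} for the partial lift of $X_i$ to $\bA_j$, with $M^{(l)}=M_i^c$. Let $a_j$ be the norm of $M^{(j)}$ applied to the $\bA_j$ component of $w$. Induction in \eqref{herm} gives $\|M^{(j+1)}\|=O(m_j)$, and then
\[
a_j\le(1+O(\sigma_j))\big(a_{j+1}^2+m_j^2|y_j|^2\big)^{1/2}.
\]
Hence $a_j=O(\cN)$. The off-diagonal blocks contribute at most $2\sum_j\sigma_ja_{j+1}|y_j|$ to $M_i[w]$ in absolute value. By \eqref{cs},
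\begin{equation}\label{diag}
M_i[w]=M_i^\circ[w]+o(1)\cN^2\qquad(i<h).
\end{equation}
In particular, (i) holds.

By \eqref{tri}, $G_i$ is block upper triangular. Its diagonal blocks are $G_i^c$ and operators on $\bJ_j$ of squared norm $1-(1+o(1))m_j$. Write $G_iw=\widetilde w+g$, where $\widetilde w$ comes from the diagonal blocks. Then $|g|=O(d^{-1/2}\cN)$ by \eqref{cs}, and $|M_{i+1}^\circ\Pi_i\widetilde w|=O(\cN)$. Consequently,
\[
M_{i+1}^\circ[\Pi_iG_iw]=M_{i+1}^\circ[\Pi_i\widetilde w]+o(1)\cN^2.
\]
The value of $\cN$ at $\Pi_iG_iw$ is $O(\cN)$. Combining this with \eqref{coredrop} and \eqref{diag}, we find
\begin{equation}\label{drop}
M_i[w]-M_{i+1}[\Pi_iG_iw]\ge(1-o(1))\cN^2.
\end{equation}
This also holds for $i+1=h$, because $\mu I\le M_h^\circ$.

\emph{Step 3: proof of (ii).} Take $w_i=w$. By \eqref{drop}, the form $\mathcal K(w)=M_i[w]-M_h[w_h]$ is nonnegative. The expression in (ii) is the left side of \eqref{drop} minus $(1-q)\mathcal K(w)$. Since $\cN\ge\mu|w|$, it suffices to show that $(1-q)\mathcal K(w)\le\frac23\cN^2$.

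If $l<d$, then $(1-q)M_i[w]=O(\mu/m_d)\cN^2=o(1)\cN^2$. If $l=d$, nonnegativity of $\mathcal K$ gives
\[
\mathcal K(w)\le\tfrac54\mathcal K(w^c)+5M_i[w-w^c].
\]
After multiplication by $1-q$, the last term is again $o(1)\cN^2$. The line $\bA_d$ is invariant, so
\[
\mathcal K(w^c)=\big(m-\mu|\omega/\beta_d|^{2(h-i)}\big)|w^c|^2\le(m-\mu+2hm\mu)|w^c|^2.
\]
Now $\mu(m-\mu)\le m^2/4$ and $h\mu=o(1)$. Hence $(1-q)\mathcal K(w)\le(\frac58+o(1))\cN^2$, as required.

\emph{Step 4: proof of (iii).} Each $G_i^{-1}$ is block triangular with at most $d+1$ diagonal blocks. Its norm is at most $2\beta_0$, since $T_i+T_i^*\ge I$. Its diagonal block on $\bJ_j$ has norm $1+O(m_j)$, and this component is deleted every $L_j$ steps. Products of these blocks thus have norm $e^{O(m_jL_j)}=e^{O(d)}$.

The block on $\bA_l$ has norm $1+O(m_l)$. If $l+1<d$, it acts on factor $l+1$ by a pure rotation. As for the links (a), products with $b-a\ge2L_{l+1}$ then vanish on $\bA_l$. If $l+1\ge d$, no such long products occur. So products on $\bA_l$ also have norm $e^{O(d)}$.

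Expand the full product into blocks. Each nonzero term has at most $d$ off-diagonal factors, and there are $e^{O(d^2)}$ ways to choose and place them. This proves (iii).
\end{proof}

We now turn the chain into rational functions. Given $g_1,\dots,g_\nu>0$, let $\mathcal R$ be the space of $r_0\times r_0$ matrix functions $p(s)/\prod_a(s+g_a)$ with $\deg p\le\nu$, where $r_0=\bN(\bN+1)$.

\begin{proposition}\label{prop:orbit}
There are $Z=e^{O(d^4)}$, $\nu=O(d^2\bN)$ and $g_1,\dots,g_\nu\in[Z^{-1},1]$ with the following property. For each $0\le h\le\bN$, there are constant matrices $W_0,\dots,W_h>0$ and functions $\Phi_0,\dots,\Phi_{h+1}\in\mathcal R$ with $\Phi_0=I$, $\Phi_i(\infty)=I$ and $\Phi_{h+1}=\Phi_h$, such that the $H_i$ defined by \eqref{wilson} satisfy:
\begin{enumerate}[label=(\roman*)]
\item On $\iota\mathbb R\cup\{\infty\}$, we have $\|\Phi_i\|\le Z$, $Z^{-1}I\le H_i\le ZI$, and
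\begin{equation}\label{cone}
q(H_i-H_h)-(H_{i+1}-H_h)\ge Z^{-1}I\qquad(i<h).
\end{equation}
\item There is $\bar w_0$ with $|\bar w_0|\le Z$ such that, at $s=0$, the recursion
\begin{equation}\label{rich}
\bar w_{i+1}=\bar w_i-(\Phi_i^*W_i\Phi_{i+1})^{-1}H_i\bar w_i
\end{equation}
gives $H_i[\bar w_i]=q^i$ for $0\le i\le h$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: unused channels.} Write $\mathbb C^{r_0}$ as a sum of copies of $\bA_0$, numbered $0,\dots,\bN$. Let $O_i$ be the unitary map that applies $U_0^{-1}$ to copy $0$ and then exchanges the $\ker\Pi_i$ parts of copies $0$ and $i+1$. Let $\widehat W_i$ be $\beta_0^{-2i}$ times the diagonal matrix with weight $1$ on copy $0$, weight $\Xi^{-1}$ on copies $1,\dots,i$, and weight $\Xi$ on the others. Multiply $\widehat W_h$ by $\mu$. For a link and $\zeta\in\mathbb T$, put
\begin{gather*}
\widehat\Phi_0=I,\qquad\widehat\Phi_{i+1}=O_i(T_i\oplus I)\widehat\Phi_i\quad(i<h),\qquad\widehat O_i=O_{i-1}\cdots O_0,\\
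\Phi_i=\widehat O_i^*\widehat\Phi_i,\qquad W_i=\widehat O_i^*\widehat W_i\widehat O_i,\qquad\Phi_{h+1}=\Phi_h.
\end{gather*}
The matrices $W_i$ do not depend on the link or on $\zeta$. By Lemma \ref{lem:links}(i) and (ii), products of consecutive $\Pi_aG_a$ have norm at most $2\mu^{-1/2}$, so $\|\Phi_i\|\le e^{O(d)}$. Undoing the steps and using (iii) gives $\|\Phi_i^{-1}\|\le e^{O(d^2)}$.

Fix $i<h$. Write $\beta_0^{-i}\widehat\Phi_iu=(w,f_-,f_+)$, where the three parts lie in copy $0$, in copies $1,\dots,i$, and in the remaining copies. Then
\[
H_i[u]=M_i[w]+\Xi^{-1}|f_-|^2+\Xi|f_+|^2.
\]
Consider $qH_i[u]-H_{i+1}[u]+(1-q)H_h[u]$. The terms from copy $0$ make up a Hermitian form in $(w,f_+)$ that has norm $e^{O(d)}$ and does not depend on $\Xi$. By Lemma \ref{lem:links}(ii), it is at least $\mu^2|w|^2/4$ when $f_+=0$. In general it is therefore at least $\mu^2|w|^2/8-e^{O(d)}|f_+|^2$. The terms from the other copies sum to at least
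\[
2^{-d}\big(\Xi^{-1}|f_-|^2+\Xi|f_+|^2\big)-\Xi^{-1}\big(4|w|^2+|f_+|^2\big).
\]
Choose $\Xi=e^{O(d)}$ large enough. All the inequalities in (i) then hold on every link, with a number $Z_0=e^{O(d^2)}$ in place of $Z$.

\emph{Step 2: joining the links.} Let $\Phi_i^k(\zeta)$ be the matrix obtained from the $k$th link. It is a polynomial of degree at most $2\bN$. By Bernstein's inequality, it is $4\bN Z_0$-Lipschitz on the disc bounded by $\mathbb T$. Put $\gamma_k=\Theta^{-2k}$ and
\[
\Phi_i(s)=I+\sum_k\Big(\Phi_i^k\Big(\frac{\gamma_k}{s+\gamma_k}\Big)-\Phi_i^k(0)\Big).
\]
For $s\in\iota\mathbb R$, every argument $\gamma_k/(s+\gamma_k)$ lies on $\mathbb T$. There is an index $k$ such that all earlier arguments are within $\Theta^{-1}$ of $1$ and all later ones are within $\Theta^{-1}$ of $0$. Since consecutive links match, the sum telescopes:
\[
\Phi_i(s)=\Phi_i^k\big(\gamma_k/(s+\gamma_k)\big)+O(d^2\bN Z_0/\Theta).
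\]
Thus (i) holds for a sufficiently large $\Theta=e^{O(d^2)}$. The numbers $g_a$ are the $\gamma_k$, each repeated $2\bN$ times, and the smallest is $e^{-O(d^4)}$.

\emph{Step 3: frequency zero.} At $s=0$ we are exactly at the end of the last link. In terms of $e_i=\beta_0^{-i}\widehat\Phi_i\bar w_i$, the recursion \eqref{rich} reads
\[
e_{i+1}=\beta_0^{-1}O_i\big((I-T_i^*)\oplus0\big)e_i\qquad(i<h).
\]
The first block column of $I-\cL_j(X)^*$ equals that of $\cL_j(I-X^*)$. Hence \eqref{tri} gives
\[
\beta_0^{-1}U_0^{-1}(I-T_i^*)v=\beta_d^{-1}(1-\bar\omega_\star)v.
\]
Also $\Pi_iv=v$ and $M_i[v]=\mu$. Taking $\bar w_0=\mu^{-1/2}v$ in copy $0$ proves (ii).
\end{proof}

\subsection{Lower Bound for the Lyapunov Iteration Scheme}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ with the following property. Let $\bN$ be a sufficiently large power of two, and put $\kappa=\exp(c\ln^4\bN)$. There are an instance of Problem (LQ-RS) with $n,r,\bK\le\bN^5$ and a stabilizer $K^{(0)}$ such that:
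\begin{enumerate}[label=(\roman*)]
\item In every regime, $|\pi_{kk}|$ and the norms of $A_k,B_k,C_k,D_k,N_k,S_k,R_k,K_k^{(0)},P_k^{(1)}$ are at most $\kappa$. Moreover, $\ell_k(x,u)\ge\kappa^{-1}(|x|^2+|u|^2)$ and $P^{(1)}\le\kappa P^\star$.
\item For some regime $k$ and some $x\ne0$, the cost of $K^{(\bN)}$ satisfies
\[
P_k^{(\bN+1)}[x]\ge(1-1/\bN)\,P_k^{(1)}[x],\qquad P_k^{(\bN+1)}[x]\ge\bN\,P_k^\star[x].
\]
\end{enumerate}
\end{theorem}

We build regimes of types $h=0,\dots,\bN$. In a regime of type $h$, the cost of one coordinate stays close to $1$ until step $h$ and then collapses. Through the diffusion term, the regimes of lower types supply the decreasing costs $H_i$ that keep type $h$ stalled.

\begin{proof}
We use complex states and controls, Hermitian costs, and a real Brownian motion. Separating real and imaginary parts gives a real instance with the same iterates. Enlarge $Z$ so that $Z\ge\bN^6$. We use two parameters, $\gamma=Z^{-c_1}$ and $\epsilon=\gamma Z^{-c_1}$, where $c_1$ is a large absolute constant. In Steps 1--5, the exponents in $Z^{O(1)}$ do not depend on $c_1$ or on $h$.

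\emph{Step 1: a filter.} Put $b_a=\sqrt{2g_a}$, and let $\dot x=\mathsf Ax+\mathsf Bu$ be the system
\[
\dot x_a=-g_ax_a+b_a\Big(u-\sum_{a'<a}b_{a'}x_{a'}\Big),\qquad x_a\in\mathbb C^{r_0},\quad1\le a\le\nu.
\]
The transfer function from $u$ to $x_a$ is
\[
\varphi_a(s)=\frac{b_a}{s+g_a}\prod_{a'<a}\frac{s-g_{a'}}{s+g_{a'}}.
\]
These are the orthonormal Takenaka--Malmquist functions \cite{HVW}. Solving the triangular system shows that each entry of $(sI-\mathsf A)^{-1}$ has modulus at most $2Z$ on $\iota\mathbb R$. Since $\|\mathsf A\|\le2\nu$, Parseval's identity gives $\int_0^\infty\|e^{\mathsf At}\|^2dt\le Z^{O(1)}$.

Every $F\in\mathcal R$ has a unique representation $F(s)=F^x(sI-\mathsf A)^{-1}\mathsf B+F^u$. We write $F(x,u)=F^xx+F^uu$. If $\|F\|\le Z^{O(1)}$ on $\iota\mathbb R$, then $\|F^x\|,\|F^u\|\le Z^{O(1)}$. Indeed, the $a$th block of $F^x$ is, up to a constant factor, the integral of $(F(s)-F(\infty))\varphi_a(-s)$ around the right half-disc of radius $2\nu$. The integrand is $Z^{O(1)}$ on that contour.

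We also use the matrix Fej\'er--Riesz theorem \cite{RR}: a matrix polynomial of degree at most $2\nu$ that is positive semidefinite on $\iota\mathbb R$ equals $p(s)^*p(s)$ there, for a square matrix polynomial $p$ of degree at most $\nu$. The \emph{spectrum} of a Hermitian form in $(x,u)$ is the matrix function on $\iota\mathbb R$ obtained by substituting $x=(sI-\mathsf A)^{-1}\mathsf Bu$.

\emph{Step 2: the instance.} The full state $\xi$ has blocks $0,\dots,\bN+1$. For $h\le\bN$, block $h$ consists of a filter state $x^h$ and vectors $z^{h,j}\in\mathbb C^{r_0}$, $0\le j<h$. Block $\bN+1$ is a single coordinate. There is one regime of type $j$ for each coordinate of each $z^{h,j}$, and one regime of type $\bN$ for the last coordinate. We denote a regime and its coordinate by the same letter. Counting real dimensions gives $n,r,\bK=O(d^2\bN^4)\le\bN^5$.

Let $a$ be a regime of type $h$. Write $x=x^h$, $z^j=z^{h,j}$, $y=\xi_a$ and $\Lambda=hr_0$. From $a$, the chain jumps at rate $1$ to each of the $\Lambda$ regimes given by the coordinates of $z^0,\dots,z^{h-1}$. In regime $a$,
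\begin{align*}
dx&=\big((\mathsf A+\tfrac\Lambda2I)x+\mathsf Bu\big)dt,\qquad dy=(\tfrac\Lambda2-\gamma)y\,dt,\\
dz^j&=\tfrac{\Lambda-1}2z^j\,dt+F_j(x,u)\,dW\qquad(j<h),
\end{align*}
and every other coordinate obeys $d\xi_b=-\frac12\xi_b\,dt$. The running cost is
\[
\epsilon(|\xi|^2+|u|^2)+|F_h(x,u)|^2,
\]
and the initial feedback is $u=\sqrt{2\gamma}\,\bar w_0y$. The functions $F_0,\dots,F_h\in\mathcal R$ depend only on $h$ and are chosen below.

Let $\cX_h$ be the subspace on which blocks $0,\dots,h-1$ vanish. Put $\epsilon_h=(hr_0+1)\epsilon/(2\gamma)-\epsilon$. We show by induction on $h$ that, for $a$ of type $h$ and $\xi\in\cX_{h+1}$,
\begin{equation}\label{timer}
\begin{gathered}
P_a^{(i+1)}[\xi]=\epsilon|\xi|^2+(\epsilon_h+p_{h,i})|\xi_a|^2,\\
|p_{h,i}-q^i|\le Z^{-3}\quad(i\le h),\qquad p_{h,i}=0\quad(i>h).
\end{gathered}
\end{equation}
Jumps lower the type. Hence the iterates in types below $h$ do not depend on the choices made for type $h$.

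\emph{Step 3: the choice of $F_j$.} Take the functions $H_i$ of Proposition \ref{prop:orbit} for this $h$. Solve the triangular system
\begin{equation}\label{deconv}
H_i-H_h=\sum_{j=i}^{h-1}p_{j,i}\Sigma_j\qquad(0\le i<h)
\end{equation}
for the functions $\Sigma_j$. If every $p_{j,i}$ in \eqref{deconv} were $q^i$, the solution would be
\[
q^{-j}(H_j-H_h)-q^{-j-1}(H_{j+1}-H_h).
\]
By \eqref{cone}, this lies between $Z^{-1}I$ and $2ZI$. The inverse of that coefficient matrix has absolute row sums at most $4$. By \eqref{timer}, the actual solution therefore differs from it by $O(hZ^{-2})$. So $0\le\Sigma_j\le3ZI$ on $\iota\mathbb R$, and we can choose $F_j\in\mathcal R$ with $F_j^*F_j=\Sigma_j$ for $j<h$.

Put $\varpi_{j,i}=(\Lambda+1)\epsilon+\epsilon_j+p_{j,i}$ and
\[
\widetilde\ell_i(x,u)=(\Lambda+1)\epsilon|x|^2+\epsilon|u|^2+|F_h(x,u)|^2+\sum_{j<h}\varpi_{j,i}|F_j(x,u)|^2.
\]
The terms of $\widetilde\ell_h$ other than $|F_h|^2$ have spectrum at most $Z^{O(1)}\epsilon/\gamma\le Z^{-1}$. A further factorization thus gives $F_h\in\mathcal R$ such that $\widetilde\ell_h$ has spectrum exactly $H_h$. For $i>h$, set $H_i=H_h$, $W_i=W_h$ and $\Phi_i=\Phi_h$. By \eqref{deconv}, $\widetilde\ell_i$ has spectrum $H_i$ for every $i$, and its control weight is $H_i(\infty)=W_i$. By Step 1, its coefficients are $Z^{O(1)}$.

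\emph{Step 4: the iterates.} Suppose that the $i$th feedback in regime $a$ has the form $u=\Gamma_ix+e_iy$ on $\cX_h$, with $\mathsf A+\mathsf B\Gamma_i$ Hurwitz. This holds for $i=0$. Let $Y_i(x,y)$ be the cost of this feedback for the deterministic system
\begin{equation}\label{red}
\dot x=\mathsf Ax+\mathsf Bu,\qquad\dot y=-\gamma y
\end{equation}
with running cost $\widetilde\ell_i(x,u)+(\Lambda+1)\epsilon|y|^2$. Let $\xi'$ collect the coordinates other than $x$, $y$ and the $z^j$. Using \eqref{timer} for the lower types, direct substitution shows that
\begin{equation}\label{ansatz}
Y_i(x,y)+\sum_{j<h}\varpi_{j,i}|z^j|^2+\epsilon|\xi'|^2
\end{equation}
solves the evaluation equation of regime $a$ on $\cX_h$. In this computation, the drifts $\Lambda/2$ cancel the term $\pi_{aa}=-\Lambda$. The subspace $\cX_h$ is invariant in regime $a$ under every control.

For $i=0$, It\^o's formula shows that the nonnegative form \eqref{ansatz} bounds the cost of $K^{(0)}$ on $\cX_h$. Under $K^{(0)}$, a state supported in a block $j<h$ simply decays until the type is at most $j$, and is then covered by the same bound for that type. So all costs are finite. The weights are positive definite and the second moments solve a linear differential equation, so $K^{(0)}$ is a stabilizer on the types up to $h$. By Lemma \ref{lem:known} and \eqref{ito}, the form \eqref{ansatz} equals $P_a^{(i+1)}$ on $\cX_h$.

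The improvement step on $\cX_h$ is therefore the improvement step for \eqref{red}, and it gives a feedback $u=\Gamma_{i+1}x+e_{i+1}y$. Put $v_i=u-\Gamma_ix-e_iy$. Completing the square, with $\dot Y_i$ computed along \eqref{red}, gives
\begin{equation}\label{ident}
\widetilde\ell_i+(\Lambda+1)\epsilon|y|^2+\dot Y_i=v_i^*W_iv_{i+1}+v_{i+1}^*W_iv_i-v_i^*W_iv_i.
\end{equation}
Setting $y=0$ and $v_{i+1}=0$ shows that $Y_i(\cdot,0)$ is a strict Lyapunov function for $\mathsf A+\mathsf B\Gamma_{i+1}$. Hence the supposition holds for all $i$.

We claim that $I-\Gamma_i(sI-\mathsf A)^{-1}\mathsf B=\Phi_i(s)$. This is true for $i=0$. Assume it for $i$, and denote the left side for $i+1$ by $\widetilde\Phi$. Insert $y=0$ and $x=(sI-\mathsf A)^{-1}\mathsf Bu$, with $s\in\iota\mathbb R$, into \eqref{ident}. Then $\dot Y_i=0$, and we obtain \eqref{wilson} with $\widetilde\Phi$ in place of $\Phi_{i+1}$. So $W_i(\widetilde\Phi-\Phi_{i+1})\Phi_i^{-1}$ has zero Hermitian part on $\iota\mathbb R$. It vanishes at infinity, and it has no pole in the closed right half-plane because $\mathsf A+\mathsf B\Gamma_i$ is Hurwitz. It is therefore zero, which proves the claim. Step 1 now gives $\|\Gamma_i\|\le Z^{O(1)}$.

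\emph{Step 5: the stalled coordinate.} By \eqref{wilson}, $H_i\le\Phi_{i+1}^*W_i\Phi_{i+1}$, so $\|\Phi_i(0)^{-1}\|\le Z$. Also $\Phi_i(\pm\gamma)=\Phi_i(0)+O(Z^{O(1)}\gamma)$. We may therefore define
\[
w_i=\Phi_i(-\gamma)^{-1}e_i,\qquad x_i=(-\gamma I-\mathsf A)^{-1}\mathsf Bw_i.
\]
Then $(x,y,u)=e^{-\gamma t}(x_i,1,w_i)$ is a trajectory of the $i$th feedback.

Polarize \eqref{ident} between this trajectory and the solutions of \eqref{red} that have $y=0$ and are proportional to $e^{\gamma t}$. The derivative term vanishes, and we get
\begin{equation}\label{wrec}
\Phi_i(\gamma)^*W_i\Phi_{i+1}(-\gamma)(w_i-w_{i+1})=\widetilde H_iw_i.
\end{equation}
Here $\widetilde H_i$ is the rational continuation of $H_i$ to $s=-\gamma$. It is the right side of \eqref{wilson}, with the starred factors evaluated at $\gamma$ and the others at $-\gamma$.

For $i\ge h$, we have $\Phi_{i+1}=\Phi_i$, and \eqref{wrec} gives $w_{i+1}=0$. Thus $e_i=0$ for $i>h$.

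For $i<h$, the recursion \eqref{wrec} is a perturbation of \eqref{rich} of size $Z^{O(1)}\gamma$. Every solution of \eqref{rich} satisfies
\[
H_{i+1}[\bar w_{i+1}]\le H_i[\bar w_{i+1}]=H_i[\bar w_i]-W_i[\Phi_i(\bar w_i-\bar w_{i+1})]\le H_i[\bar w_i],
\]
where the first inequality follows from \eqref{cone}. Hence products of its transition matrices have norm at most $Z$. By variation of constants,
\[
w_i=\sqrt{2\gamma}\,\big(\bar w_i+O(Z^{O(1)}\gamma)\big)\qquad(i\le h).
\]

Let $\widetilde Y_i(x,y)$ be the part of $Y_i$ that comes from $\widetilde\ell_i$, and put $p_{h,i}=\widetilde Y_i(0,1)$. Then \eqref{ansatz} gives the first line of \eqref{timer}, and $p_{h,i}=0$ for $i>h$. For $i\le h$, Proposition \ref{prop:orbit}(ii) gives
\[
\widetilde Y_i(x_i,1)=\frac{\widetilde\ell_i(x_i,w_i)}{2\gamma}=q^i+O(Z^{O(1)}\gamma).
\]
By monotonicity and Step 1, $\widetilde Y_i(x_i,0)\le Y_0(x_i,0)\le Z^{O(1)}\gamma$. Since $\widetilde Y_i^{1/2}$ is a seminorm, $|p_{h,i}-q^i|\le Z^{O(1)}\sqrt\gamma\le Z^{-3}$. This completes the induction.

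\emph{Step 6: conclusion.} All coefficients are $Z^{O(1)}$, and so is $P^{(1)}$, by Step 4 and \eqref{timer}. The running cost is at least $\epsilon(|\xi|^2+|u|^2)$. Lemma \ref{lem:comp}, applied to a small multiple of the identity, gives $P^\star\ge Z^{-O(1)}I$. Since $Z=e^{O(d^4)}$, part (i) follows.

Take the regime of type $\bN$ and the unit vector in the last coordinate. By \eqref{timer}, the cost of $K^{(i)}$ is $\epsilon+\epsilon_{\bN}+p_{\bN,i}$. This equals $1+O(\bN^{-2})$ for $i\le\bN$, and it is at most $Z^{-1}$ for $i>\bN$. Part (ii) follows.
\end{proof}

For the class of problems satisfying condition (i) of Theorem \ref{thm:lower}, consider bounds of the form $(n\bK)^a(\ln\kappa)^{O(1)}$ on the number of steps needed to come within a factor $2$ of the optimum. Theorem \ref{thm:upper} gives such a bound with $a=2$. Theorem \ref{thm:lower} shows that none holds with $a<1/10$.

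Both theorems concern only the sequence of gains. They therefore apply to the Q-learning algorithms of \cite{ZLLX} whenever the expectations are exact and the data determine the Q-matrices of the scheme. They do not address sampling error.

\section{Example}\label{sec:ex}

This example shows that the orders of growth in $\rho$ and in $\varepsilon$ in Theorem \ref{thm:upper} cannot be improved. Take $n=r=1$ and any generator. In every regime, let
\[
A_k=C_k=D_k=S_k=0,\qquad B_k=N_k=R_k=1.
\]
Then $P^\star=1$. The stabilizer $K^{(0)}=-\rho-\sqrt{\rho^2-1}$ has cost $P^{(1)}=\rho$. The scheme becomes $P^{(i+1)}=\frac12(P^{(i)}+1/P^{(i)})$, and hence
\[
\frac{P^{(i+1)}-1}{P^{(i+1)}+1}=\Big(\frac{\rho-1}{\rho+1}\Big)^{2^i}.
\]
Relative accuracy $\varepsilon$ is first reached after $\log_2\rho+\log_2\log_2(1/\varepsilon)+O(1)$ steps.

\section{Conclusion}\label{sec:con}

For stochastic LQ problems with regime switching and positive definite weights, exact policy iteration converges from any stabilizer in a number of steps that is polynomial in the state dimension and the number of regimes, and logarithmic in the initial cost ratio. A positive power of the size is necessary, even when all condition numbers are quasi-polynomial. Three questions remain open here: the exact exponent, whether the number of regimes alone can cause such slow convergence when $n$ is fixed, and whether the lower bound persists without control-dependent noise.

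\end{document}
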